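\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{On linear regression for interval-valued data\\ with more predictors than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under interval arithmetic, a single coefficient vector acts on the centers of the predictors through $a$ and on their radii through $|a|$. We determine how many observations this coupling saves, assuming neither sparsity nor a prior, when the ratio of observations to predictors $n/p$ tends to $\alpha$. For independent sub-Gaussian centers and radii with bounded densities, least squares estimates each fixed $a$ to within the order of the noise if $\alpha>1/2$, and no estimator does so if $\alpha<1/2$. The least squares problem is not convex. For independent Gaussian centers and radii, we find the exact threshold $\alpha_*$ for estimation from few matrix--vector products, and prove that $1/2<\alpha_*\le 5/8$. Above $\alpha_*$, an algorithm using a bounded number of products per round reduces the error geometrically toward the noise level, for each fixed $a$ and for up to $p^{1/5}$ rounds. Below $\alpha_*$, any method that accesses the design only through such products needs order $p$ of them for some $a$. By comparison, the natural convex relaxation has noise-free threshold $3/4$, and separate regressions for center and radius need $\alpha\ge1$.
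\end{abstract}

\section{Introduction}

Two questions have accompanied linear regression for interval-valued data from its beginning. One is what is gained by treating an interval as a single object rather than as a pair of numbers. The other is whether the resulting model can be fitted when there are many predictors. This paper answers both, for random designs in which the number of predictors is comparable to the number of observations.

We first fix the notation. An element of $\mathcal{K}_{\mathcal{C}}(\R)$, the space of nonempty compact intervals, is written $X=[X^c-X^r,X^c+X^r]$. Minkowski addition adds centers and adds radii, and the scalar multiple $tX$ has center $tX^c$ and radius $|t|X^r$. The usual $L_2$ distance is
\[
\delta(X,Y)=\left[(X^c-Y^c)^2+(X^r-Y^r)^2\right]^{1/2}.
\]
For a vector $a$, we write $|a|$ for the vector of absolute values and $\|a\|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. The orthogonal projections onto a subspace $V$ and onto its complement are $P_V$ and $P_V^\perp$.

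Earlier models are of two kinds. Those of the first kind give the center and the radius their own coefficients. They include the center and range method \cite{Neto10}, model M \cite{Blanco11}, and the model of \cite{SR15}; a lasso version is studied in \cite{GB16}. These models are fitted by convex optimization. However, the radii then say nothing about the coefficients of the center equation, which cannot be identified from fewer observations than predictors without further assumptions.

Models of the second kind use the arithmetic of $\mathcal{K}_{\mathcal{C}}(\R)$, following \cite{Diamond90,Gil07,GR07}. The multiple regression version appears in Blanco-Fern\'andez et al.\ \cite{Blanco12} and in Sun and Li \cite{SL14}, whose formulation is our starting point. Its regression function is built from $\sum_j a_jX_j$, so that the centers depend on $a$ and the radii on $|a|$. Sun and Li derive the normal equations, which form a different linear system for each of the $2^p$ sign patterns, and prove asymptotic unbiasedness for $p=1$. The authors of \cite{Blanco12} regard the search over signs as computationally infeasible and take the signs from marginal covariances instead. We know of no earlier theory for this model when $p$ grows with $n$.

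Our results concern $n/p\to\alpha$ and designs with independent entries. First, the coupling halves the required sample size: for sub-Gaussian entries with bounded densities, least squares works when $\alpha>1/2$, and nothing works when $\alpha<1/2$. Second, and this is the main result, most of the saving is available without a search over signs. For Gaussian designs we identify a constant $\alpha_*$ above which every fixed coefficient vector can be estimated by a geometrically convergent algorithm. Below $\alpha_*$, the number of matrix--vector products needed in the worst case is of the same order as the number that reveals the whole design. Third, $1/2<\alpha_*\le5/8$. Thus the intermediate range is not empty, and yet $p$ arbitrary coefficients can be fitted quickly from $0.63p$ Gaussian observations. The natural convex relaxation needs $0.75p$, even without noise.

The methods owe much to the theory of approximate message passing \cite{DMM09}. We use the Gaussian conditioning technique of \cite{Bolt14,BM11}. The principle that a minimax denoising risk determines an algorithmic phase transition is due to Donoho, Johnstone and Montanari \cite{DJM13}, and $\alpha_*$ is its counterpart for two coupled systems. Gaps between statistical and message passing thresholds for generalized linear models with a known prior are analyzed in \cite{Barbier19}, and long runs of message passing in \cite{LW24}. Optimality of message passing among first order methods with a bounded number of iterations was proved in \cite{CMW20,MW22}. Lower bounds on matrix--vector products for other problems appear in \cite{SER18,BHSW20}. These results do not cover our setting, in which $a$ is arbitrary and the two systems must be advanced at different speeds, so we give direct proofs.

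Section 2 specifies the model and treats least squares and its relaxation. Section 3 defines $\alpha_*$, states the main theorem and describes the algorithm. Section 4 concludes. The proofs and the supporting lemmas are in the two appendices.

\section{The model}

\subsection{Model specification}

Following \cite{SL14}, we observe, for $i=1,\dots,n$,
\begin{equation}\label{model}
Y_i^c=b+\sum_{j=1}^p a_jX_{j,i}^c+\lambda_i,\qquad
Y_i^r=\sum_{j=1}^p|a_j|X_{j,i}^r+\eta_i,
\end{equation}
where $\E\lambda_i=0$ and $\E\eta_i=\mu$. The parameters $a\in\R^p$ and $b,\mu\in\R$ are unknown. Throughout, the predictor variables $X^v_{j,i}$, $v\in\{c,r\}$, and the errors are mutually independent, and the mean of $X^v_{j,i}$ does not depend on $i$. Limits are taken as $p\to\infty$ with $n/p\to\alpha\in(0,\infty)$. We use two sets of assumptions.
\begin{itemize}
\item[(D)] Each $X^v_{j,i}$ has a density bounded by $K$ and, after centering, sub-Gaussian norm at most $K$. The centered errors have sub-Gaussian norm at most $K\sigma$.
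\item[(G)] Each $X^v_{j,i}$ is normal with variance $1$. The errors $\lambda_i$ and $\eta_i$ are normal with variances $\sigma_c^2>0$ and $\sigma_r^2>0$. We put $\sigma=\max(\sigma_c,\sigma_r)$.
\end{itemize}
Assumption (D) allows nonnegative radii, such as uniform ones. Under (G), all radii are nonnegative with probability tending to one if the predictor radii have means at least $2\sqrt{\log(np)}$ and $\mu\ge2\sigma_r\sqrt{\log n}$. None of our bounds depends on these means.

Let $N=n-1$, and let $H$ be the $N\times n$ Helmert matrix, whose rows are orthonormal and sum to zero. Write $X^v$ for the $n\times p$ matrix of centers or radii, and put
\[
y^v=HY^v,\qquad G^v=HX^v,\qquad \theta^c=a,\qquad\theta^r=|a|.
\]
This removes the intercepts. Under (G), the centered data form two \emph{blocks}
\begin{equation}\label{blocks}
y^v=G^v\theta^v+\sigma_vw^v,\qquad v\in\{c,r\},
\end{equation}
in which all entries of $G^c,G^r,w^c,w^r$ are independent standard normal variables.

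\subsection{Least squares estimate (LSE)}

The LSE minimizes the sum of squared $\delta$-distances between the responses and their fitted values. After minimizing over $b$ and $\mu$, this amounts to minimizing
\[
L(a')=\|y^c-G^ca'\|^2+\|y^r-G^r|a'|\|^2,\qquad a'\in\R^p .
\]

\begin{theorem}\label{thm:ls}
Assume (D).

\textbf{i.} If $\alpha>1/2$, there are $C,c_0>0$, depending only on $\alpha$ and $K$, such that for all large $p$ and each $a\in\R^p$ the following holds with probability at least $1-e^{-c_0p}$. The LSE exists, and every LSE satisfies $\|\hat a-a\|\le C\sigma$.

\textbf{ii.} If $2n<p$, then every estimator satisfies $\inf_aP(\|\hat a-a\|\le t)=0$ for every $t>0$.
\end{theorem}

The order $\sigma$ is the familiar rate $\sigma\sqrt{p/n}$. Part \textbf{i} holds for each fixed $a$, not for all $a$ on one event. This is unavoidable when $n\le p$, because a vector in the kernel of $G^c$ and its negative give the same centered data.

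\subsection{The convex relaxation}

The obvious way to avoid the signs is to replace $|a'|$ in $L$ by a free vector $a''\ge|a'|$, the inequality being entrywise. This gives a convex quadratic program, but it loses half of the saving.

\begin{proposition}\label{prop:relax}
Consider (\ref{blocks}) with $\sigma_c=\sigma_r=0$. Suppose that $p/2\le N<p$ and that no $a_j$ is zero. The probability that $(a,|a|)$ is the only minimizer of the relaxed problem equals
\[
P\left(\mathrm{Bin}(p-1,\tfrac12)\ge2(p-N)\right).
\]
It tends to $1$ if $\alpha>3/4$ and to $0$ if $\alpha<3/4$.
\end{proposition}

\section{Fast estimation}

\subsection{The threshold}

\begin{definition}
An estimator \emph{uses at most $T$ products} if it is given $y^c,y^r$ and learns about the design only through at most $T$ vectors of the form $G^vx$ (a right product) or $(G^v)^{\top}u$ (a left product). The block $v$, the side and the vector may be arbitrary measurable functions of the earlier information and of independent randomness.
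\end{definition}

No restriction is placed on the computation between products. Gradient methods, conjugate gradients and message passing are all of this form. Since $2p$ products reveal the design, they suffice for the LSE.

The threshold comes from a problem with one unknown. Let $A$ have distribution $\pi$ on $\R$, and put $A^c=A$ and $A^r=|A|$. For precisions $s=(s_c,s_r)\in(0,\infty)^2$, we observe $Z=(Z^c,Z^r)$, where
\begin{equation}\label{scalar}
Z^v=A^v+\xi^v/\sqrt{s_v}
\end{equation}
and $\xi^c,\xi^r$ are standard normal, independent of each other and of $A$. Let
\[
M_v(\pi,s)=\inf_f\E\left(f(Z)-A^v\right)^2 .
\]

\begin{definition}
The \emph{threshold for fast estimation} is
\[
\alpha_*=\sup_{\pi,\,s}\ \min\left\{s_cM_c(\pi,s),\ s_rM_r(\pi,s)\right\}.
\]
\end{definition}

\begin{theorem}\label{thm:const}
$\ 1/2<\alpha_*\le5/8$.
\end{theorem}

\begin{theorem}\label{thm:main}
Assume (G).

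\textbf{i.} Let $\alpha>\alpha_*$. There are $C,c_0>0$, depending only on $\alpha$, such that for every integer $1\le T\le p^{1/5}$ the algorithm of Section \ref{sec:alg} uses at most $CT$ products and $CTnp$ arithmetic operations, and
\[
P\left(\|\hat a-a\|\le C\sigma+Ce^{-c_0T}\|a\|\right)\to1 .
\]
The convergence is uniform in $a\in\R^p$, $\sigma_c$, $\sigma_r$ and $T$. The algorithm is not given $\sigma_c$, $\sigma_r$ or any information on $a$.

\textbf{ii.} Let $\alpha<\alpha_*$, and fix $\sigma_c,\sigma_r,t,\varepsilon>0$. There are $\kappa>0$ and $R<\infty$ such that, for all large $p$, every estimator using at most $\kappa p$ products satisfies
\[
\inf_{\|a\|\le R}P\left(\|\hat a-a\|\le t\right)\le\varepsilon .
\]
\end{theorem}

Consider the task of reaching an error of order $\sigma$ over a ball $\|a\|\le R$, where $R/\sigma$ is large but fixed. For $\alpha>\alpha_*$ it takes $O(\log(R/\sigma))$ products, regardless of $p$. For $1/2<\alpha<\alpha_*$ it is still possible, by Theorem \ref{thm:ls}, but it takes order $p$ products.

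The reason for the formula is as follows. Left products in block $v$ act as Gaussian observations of $\theta^v$. Their total precision can be brought up to $N/\rho_v^2$, and no further, where $\rho_v^2$ is the variance of the part of the response not yet explained (Lemma \ref{lem:cons}). Denoising observations with precisions $s$ lowers $\rho_v^2$ to about $pM_v$. Hence the precision of block $v$ can be raised from $s_v$ to $\alpha/M_v$. Progress continues as long as $s_vM_v<\alpha$ in at least one block.

\subsection{The algorithm}\label{sec:alg}

Fix $\alpha_1\in(\alpha_*,\alpha)$ and put $\gamma=(\alpha/\alpha_1)^{1/3}$. Lemma \ref{lem:dict} supplies an integer $l_0\ge1$ and a finite family $\mathcal F$ of piecewise linear functions on $\R^2$, both depending only on $\alpha_1$ and $\gamma$. Each block will have an integer level $k_v$. To keep $l=k_r-k_c$ between $0$ and $l_0$, we allow only the blocks in $\mathcal V(l)$ to advance, where
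\[
\mathcal V(0)=\{r\},\qquad\mathcal V(l_0)=\{c\},\qquad\mathcal V(l)=\{c,r\}\quad(0<l<l_0).
\]

From each block set aside $T+1$ disjoint batches of $\lceil p^{3/4}\rceil$ rows. These make up $o(p)$ rows in total. In the algorithm and its analysis, $y^v$, $G^v$ and $N$ refer to the remaining rows, so that still $N/p\to\alpha$. The algorithm maintains subspaces $V\subset\R^p$ and $U_c,U_r\subset\R^N$ and vectors $W^c,W^r\in\R^p$, all initially zero. It uses two operations.

\emph{Calibration.} In each block, take a new batch and fit ordinary least squares on it, with the coefficient vector restricted to $V$. Call the estimate $\hat\theta^v$ and the residual mean square $\hat\rho_v^2$. Put
\[
\hat q_v=\hat\rho_v^{-2}P_{U_v}^\perp\left(y^v-G^v\hat\theta^v\right).
\]

\emph{Advance.} Given numbers $0=s_{-1}<s_0<s_1<\cdots$, put $d_k=(s_k-s_{k-1})^{1/2}$. Block $v$ is \emph{ready} if $\|\hat q_v\|\ge d$, where $d=d_{k_v+1}$. To advance a ready block, choose a unit vector $u\perp U_v$ with $\langle u,\hat q_v\rangle=d$, and add
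\[
d\left(P_V^\perp(G^v)^\top u+d\,\hat\theta^v\right)
\]
to $W^v$. Then adjoin $u$ to $U_v$, increase $k_v$ by one, and set $z^v=W^v/s_{k_v}$.

The algorithm runs as follows.
\begin{enumerate}
\item Calibrate. Put $s_k=\gamma^kN/(2\max_v\hat\rho_v^2)$ for $k\ge0$. Starting from $k_c=k_r=-1$, advance both blocks once. (If one is not ready, return $0$.)
\item Repeat the following at most $T$ times.
\begin{enumerate}
\item With $\tau=s_{k_c}^{-1/2}$, adjoin to $V$ the vectors $\left(\tau f(z_j^c/\tau,z_j^r/\tau)\right)_{j\le p}$ for all $f\in\mathcal F$. Multiply the new orthonormal basis vectors of $V$ by both design matrices.
\item Calibrate. If a block in $\mathcal V(k_r-k_c)$ is ready, advance one such block. Otherwise leave the loop.
\end{enumerate}
\item Return $\hat a=z^c$.
\end{enumerate}
The right products in step 2(a) are computed on all rows, but the entries belonging to a batch are not looked at until that batch is used. Calibration therefore needs no further products. Each round uses at most $2|\mathcal F|+1$ products, and its remaining work is $O(p^2)$ because $\dim V=O(p^{1/5})$.

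\section{Concluding remarks}

Treating intervals as single objects has a measurable benefit. Under (G), the number of observations needed per coefficient is $1$ for separate regressions, $\alpha_*\in(1/2,5/8]$ for estimators using $o(p)$ products, and $1/2$ for least squares. For the convex relaxation without noise it is $3/4$.

Several limitations should be kept in mind. Theorem \ref{thm:main} is proved only for independent Gaussian centers and radii. Its lower bound concerns matrix--vector products and does not exclude every polynomial-time method. The results are asymptotic, and the boundary values of $\alpha$ are not treated. Finally, we have bounded $\alpha_*$ but not evaluated it, and we have not tried to optimize the bound $5/8$. Correlated predictors seem the most useful next case.

\section{Appendix: Proofs}

The letters $C$ and $c_0$ denote positive constants that do not depend on $p$ and may change from line to line. Standard facts on sub-Gaussian matrices, nets and Gaussian concentration can be found in \cite{V18}.

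\subsection{Proof of Theorem \ref{thm:ls}}
\begin{proof}
\textbf{i.} With probability at least $1-e^{-c_0p}$ we have $\|G^v\|\le C\sqrt p$ and $L(a)\le C\sigma^2p$. By \cite[Theorem 1.1]{RV15}, if a random vector has independent coordinates with densities bounded by $K$, then its projection on a fixed $k$-dimensional subspace has density at most $(CK)^k$. Apply this with $k=1$ to each row of $X^v$, and then with $k=N$ to $X^vx$. We obtain, for fixed $x\ne0$ and $t>0$,
\begin{equation}\label{small}
P\left(\|G^vx\|\le t\sqrt p\right)\le(Ct/\|x\|)^N .
\end{equation}

Fix $a$ and a small $\epsilon>0$. To each $a'\ne a$ associate the pair
\[
u=\frac{a'-a}{\|a'-a\|},\qquad u'=\frac{|a'|-|a|}{\|a'-a\|},
\]
so that $\|u\|=1$ and $\|u'\|\le1$. Let $D$ be a diagonal sign matrix with $a'=D|a'|$. Then $u-Du'$ is a multiple of $D|a|-a$ and has norm at most $2$.

Group the pairs according to $D$ and to the smallest $\varrho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\|u'\|\le\varrho$. Note that $\varrho<2$. Within a group, a pair is determined by $u'$ and one bounded scalar. Hence the group contains an $\epsilon$-net of itself with at most $(C\varrho/\epsilon)^pC/\epsilon$ points.

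Suppose that some pair has $\|G^cu\|\le\epsilon\sqrt p$ and $\|G^ru'\|\le\epsilon\sqrt p$. On the event above, some net point then satisfies both inequalities with $C\epsilon$ in place of $\epsilon$. For a given net point this has probability at most $(C\epsilon)^N(C\epsilon/\varrho)^N$, by (\ref{small}) and the independence of $G^c$ and $G^r$. (For $\varrho=\epsilon$ the second factor is the trivial bound.) The union bound gives
\[
2^p\sum_\varrho\frac C\epsilon\left(\frac{C\varrho}\epsilon\right)^p(C\epsilon)^N\left(\frac{C\epsilon}\varrho\right)^N\le C^p\,\epsilon^{\min(N,\,2N-p)-2}.
\]
Since $\alpha>1/2$, this is at most $e^{-p}$ for a small fixed $\epsilon$ and all large $p$. Outside these exceptional events,
\[
\|G^c(a'-a)\|^2+\|G^r(|a'|-|a|)\|^2\ge\epsilon^2p\,\|a'-a\|^2\qquad\text{for all }a'.
\]
So $L$ is coercive and has a minimizer. At any minimizer the left side is at most $4L(a)\le C\sigma^2p$, which proves the claim.

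\textbf{ii.} Let $a$ have independent $N(m,R^2)$ coordinates, and first consider the model in which $|a|$ is replaced by $a$. Given the design, choose a unit vector annihilated by both $X^c$ and $X^r$. The component of $a$ along it is normal with variance $R^2$ and is independent of the responses. Hence $P(\|\hat a-a\|\le t)\le t/R$. This model agrees with (\ref{model}) when $a\ge0$, which has probability tending to one as $m\to\infty$. Let $m\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:relax}}
\begin{proof}
Let $D=\mathrm{diag}(\sgn\,a_j)$. The set of minimizers is convex, and near $(a,|a|)$ the constraint reads $a''\ge Da'$. So uniqueness fails exactly when there is a nonzero pair $(u,u')\in\ker G^c\times\ker G^r$ with $u'-Du\ge0$.

The spaces $D\ker G^c$ and $\ker G^r$ are independent and uniformly distributed. Almost surely their sum is direct, and it is a uniformly distributed subspace of dimension $k=2(p-N)$. A $k$-dimensional subspace in general position meets $2\sum_{i<k}\binom{p-1}{i}$ of the $2^p$ orthants nontrivially \cite{Wendel62,Cover65}. By symmetry, the probability of meeting the positive orthant is $P(\mathrm{Bin}(p-1,\frac12)<k)$. The limits follow from the law of large numbers.
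\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}
\begin{proof}
\textbf{The lower bound.} Let $A$ be standard normal, and let $I(s)$ be the mutual information between $A$ and $Z$. The identity of \cite{GSV05}, applied conditionally on the other coordinate of $Z$, gives $\partial I/\partial s_v=M_v/2$. Consequently, at a critical point of
\[
F_\beta(s)=I(s)-\tfrac\beta2\log(s_cs_r)
\]
we have $s_cM_c=s_rM_r=\beta$. It suffices to find such a point for some $\beta>1/2$.

We first show that $F_{1/2}$ takes a value below $\frac12\log2$. Let $s_c$ be large and put $\nu=\E\,\Var(|A|\mid Z^c)$. Given $Z^c$, the variable $A$ is $N(m,1/(1+s_c))$, where $m\sim N(0,s_c/(1+s_c))$. Taking the absolute value never increases the variance. It decreases the variance by a fixed factor when $|m|\le(1+s_c)^{-1/2}$, an event of probability at least $c_0/\sqrt{s_c}$. Thus
\[
(1+s_c)\nu\le1-c_0/\sqrt{s_c}.
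\]
Choose $s_r=1/\nu$. By the chain rule and the Gaussian entropy bound, $I(s)\le\frac12\log(1+s_c)+\frac12\log(1+s_r\nu)$. For large $s_c$ it follows that
\[
F_{1/2}(s)\le\tfrac12\log2+\tfrac14\log\left[(1+1/s_c)(1+s_c)\nu\right]<\tfrac12\log2 .
\]

Next we bound $F_{1/2}$ from below. Given $Z$ and $\sgn A$, one can estimate $A$ with mean squared error $1/(s_c+s_r)$. The Gaussian entropy bound therefore gives $I(s)\ge\frac12\log(s_c+s_r)-\mathrm{Ent}(\sgn A\mid Z)$, where $\mathrm{Ent}$ denotes Shannon entropy. Hence
\[
F_{1/2}(s)\ge\tfrac12\log\frac{s_c+s_r}{\sqrt{s_cs_r}}-\mathrm{Ent}(\sgn A\mid Z),\qquad F_{1/2}(s)\ge-\tfrac14\log(s_cs_r).
\]
So $F_{1/2}\to\infty$ if $s_c/s_r$ tends to $0$ or $\infty$, or if both precisions tend to $0$. If both tend to infinity, the entropy term vanishes and $\liminf F_{1/2}\ge\frac12\log2$.

It follows that there is a compact rectangle in $(0,\infty)^2$ on whose boundary $F_{1/2}$ strictly exceeds its value at some interior point. The same is then true of $F_\beta$ for $\beta$ slightly larger than $1/2$. Such an $F_\beta$ has an interior minimum, and $\alpha_*\ge\beta>1/2$.

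\medskip
\textbf{The upper bound.} If $s_r\le\frac53s_c$, then $s_rM_r\le5/8$ by Lemma \ref{lem:scalar}(b). In the remaining case, Lemma \ref{lem:scalar}(a) shows that it is enough to estimate $A$ with risk at most $5/8$ at every value of $A$ when $s=(1,5/3)$. Put $\tau^2=3/5$ and use
\[
f(z^c,z^r)=\tfrac14z^c+h_1(z^c)h_2(z^r),
\]
where
\[
h_1(x)=\max\{-1,\min(x,1)\},\qquad h_2(x)=\max\left\{\tfrac14x+\tfrac12,\ \tfrac34x-\tfrac38\right\}.
\]
By symmetry we may take $A=t\ge0$. Write $h_1=h_1(Z^c)$ and $h_2=h_2(Z^r)$, which are independent. Gaussian integration by parts gives the risk
\begin{equation}\label{risk}
\mathcal R(t)=\tfrac1{16}+\E\left(h_1h_2-\tfrac34t\right)^2+\tfrac12P(|Z^c|<1)\,\E h_2 .
\end{equation}
Let $\phi$ and $\bar\Phi$ be the standard normal density and tail, and let $\Lambda_k(x)=\E(\xi^c-x)_+^k$. Then $\Lambda_1(x)=\phi(x)-x\bar\Phi(x)$ and $\Lambda_2(x)=\bar\Phi(x)-x\Lambda_1(x)$. With $x=(7/4-t)/\tau$, the moments needed in (\ref{risk}) are
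\begin{align*}
\E(1-h_1)&=\Lambda_1(t-1)-\Lambda_1(t+1),\\
\E(1-h_1)^2&=\Lambda_2(t-1)-\Lambda_2(t+1)-4\Lambda_1(t+1),\\
\E h_2&=\tfrac12+\tfrac14t+\tfrac12\tau\Lambda_1(x),\\
\Var\,h_2&=\tfrac1{16}\tau^2+\tfrac14\tau^2\left[\bar\Phi(x)+\Lambda_2(x)-\Lambda_1(x)^2\right].
\end{align*}
Substitution gives the following values, each accurate to within $0.001$.
\begin{center}
\begin{tabular}{cccccccccc}
\toprule
$t$&0&0.25&0.5&0.75&1&1.25&1.5&1.75&2\\
$\mathcal R(t)$&.384&.443&.497&.537&.563&.577&.583&.585&.585\\
\midrule
$t$&2.25&2.5&2.75&3&3.25&3.5&3.75&4&\\
$\mathcal R(t)$&.582&.577&.570&.563&.556&.550&.546&.543&\\
\bottomrule
\end{tabular}
\end{center}
All are below $0.59$. To pass between grid points, let $\mathcal S$ be the score of $Z$ with respect to $t$, which has variance $8/3$. Differentiating the normal density twice gives
\[
\mathcal R''=2-4\E[(f-t)\mathcal S]+\E\left[(f-t)^2(\mathcal S^2-\tfrac83)\right]
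=\E\left((f-t)\mathcal S-2\right)^2-2-\tfrac83\mathcal R\ge-2-\tfrac83\mathcal R .
\]
The maximum $\mathcal R^*$ over $[0,4]$ thus satisfies $\mathcal R^*\le0.59+\frac1{128}(2+\frac83\mathcal R^*)$, and so $\mathcal R^*<0.62$.

For $t\ge4$, write
\[
h_1h_2-\tfrac34t=h_1\left(\tfrac34\tau\xi^r-\tfrac38\right)+\tfrac12h_1\left(\tfrac74-Z^r\right)_+-\tfrac34t(1-h_1).
\]
The $L_2$ norms of the three terms are at most $0.692$, $\frac\tau2\Lambda_2(2.9)^{1/2}\le0.007$ and $\frac34t\Lambda_2(t-1)^{1/2}\le0.043$. The last term of (\ref{risk}) is at most $\frac38t\bar\Phi(t-1)\le0.003$. In the last two bounds the worst case is $t=4$, since both $\Lambda_2$ and $\bar\Phi$ shrink by a factor of at least $e^{3d}$ between $3$ and $3+d$. Hence $\mathcal R(t)\le\frac1{16}+0.742^2+0.003<0.62$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, part i}
\begin{proof}
We use the notation $e,\rho,q,\Gamma,\beta,S$ of Lemmas \ref{lem:law} and \ref{lem:cons} in each block, and drop the index $v$ when only one block is involved. These lemmas apply because the batches are independent of the remaining rows. Condition on the first batch whenever the numbers $s_k$ need to be deterministic. Put $\epsilon=p^{-1/4}$. All the estimates below hold simultaneously with probability tending to one, uniformly in $a,\sigma_c,\sigma_r,T$.

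\emph{Step 1: calibration.} A new batch is independent of $V$. Restricted to $V$, it is a Gaussian linear model with coefficient $P_V\theta$, error variance $\rho^2$, at least $p^{3/4}$ rows and at most $Cp^{1/5}$ parameters. The usual bounds for ordinary least squares give
\[
\|\hat\theta-P_V\theta\|\le\epsilon\rho,\qquad|\hat\rho^2/\rho^2-1|\le\epsilon,
\]
except with probability $Ce^{-c_0p^{1/5}}$. We may therefore assume this for every calibration. The algorithm uses $o(N)$ products, so Lemma \ref{lem:cons} gives
\begin{equation}\label{cons2}
S+\|q\|^2=(1+o(1))N/\rho^2
\end{equation}
at all times. Since $\|G\|\le C\sqrt p$, after each calibration we have
\begin{equation}\label{qhat}
\|\hat q\|\le C\sqrt p/\rho,\qquad\|\hat q-q\|\le C\epsilon\sqrt p/\rho .
\end{equation}

\emph{Step 2: the vectors $z^v$ are nearly Gaussian observations.} Consider the advance of a block to level $i$, and put $\beta_i=\langle u,q\rangle$. By (\ref{qhat}),
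\begin{equation}\label{beta}
d_i\le C\sqrt p/\rho,\qquad|\beta_i-d_i|\le C\epsilon\sqrt p/\rho .
\end{equation}
By Lemma \ref{lem:law}, on an enlarged probability space we can write $P_V^\perp G^\top u=\beta_ie+\Gamma^{1/2}\psi_i$, where $\psi_i$ is standard normal in $\R^p$ and independent of the past. Each pair of block and level occurs at most once. Adding independent copies for the pairs that never occur, we obtain an independent family $(\psi_i^v)_{0\le i\le T,\,v\in\{c,r\}}$, independent of the first batch. Now
\[
P_V^\perp G^\top u+d_i\hat\theta-(d_i\theta+\psi_i)
=(\beta_i-d_i)e+d_i(\hat\theta-P_V\theta)-(I-\Gamma^{1/2})\psi_i .
\]
The matrix $I-\Gamma^{1/2}$ is determined by the past. It has norm at most $1$ and rank at most $\dim V+1$, so the last term has norm at most $Cp^{1/10}$. By (\ref{beta}) and $\|e\|\le\rho$, the whole right side has norm at most $C\epsilon\sqrt p$.

Put $\xi_k^v=s_k^{-1/2}\sum_{i\le k}d_i\psi_i^v$. Because the weights are deterministic, $\xi_k^v$ is exactly standard normal, and the vectors of the two blocks are independent. Using $\sum_{i\le k}d_i\le\sqrt{(k+1)s_k}$ and $\epsilon\sqrt T\to0$, we find that at level $k$
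\begin{equation}\label{z}
\left\|z^v-\theta^v-\xi_k^v/\sqrt{s_k}\right\|=o\left(\sqrt{p/s_k}\right).
\end{equation}

\emph{Step 3: when a block is ready.} Let a block be at level $k$. Since $\rho$ never increases, (\ref{beta}) and the triangle inequality give
\[
|\sqrt S-\sqrt{s_k}|\le C\epsilon\sqrt{(T+1)p}/\rho=o(\sqrt p/\rho).
\]
Together with (\ref{cons2}) and (\ref{qhat}), this shows that $\|\hat q\|^2=(1+o(1))N/\rho^2-s_k$ after each calibration. So the block is ready whenever $N/\rho^2$ exceeds $s_{k+1}$ by a fixed factor larger than one. In particular, both blocks are ready in step 1 of the algorithm.

\emph{Step 4: progress.} Fix levels $k_c,k_r\in\{0,\dots,T\}$ with $0\le k_r-k_c\le l_0$, and let $\tau=s_{k_c}^{-1/2}$. Apply Lemma \ref{lem:dict} to the empirical distribution of $a_1/\tau,\dots,a_p/\tau$. It gives $v\in\mathcal V(k_r-k_c)$ and $f\in\mathcal F$ with the following property. If $x$ is the vector of step 2(a), computed with this $f$ from the exact observations $\theta^c+\xi^c_{k_c}/\sqrt{s_{k_c}}$ and $\theta^r+\xi^r_{k_r}/\sqrt{s_{k_r}}$, then
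\[
\E\|x-\theta^v\|^2\le\alpha_1p/s_{k_v}.
\]
The norm $\|x-\theta^v\|$ is a $C\tau$-Lipschitz function of $(\xi^c_{k_c},\xi^r_{k_r})$. By Gaussian concentration and a union bound over the at most $(T+1)^2$ pairs of levels, $\|x-\theta^v\|^2\le(\alpha_1+o(1))p/s_{k_v}$ for all pairs at once. By (\ref{z}) and the Lipschitz property of $f$, the same bound holds for the vector actually adjoined to $V$. Thus, after step 2(a),
\[
\rho_v^2\le(\alpha_1+o(1))p/s_{k_v}+\sigma_v^2 .
\]
If $\sigma_v^2\le(\gamma-1)\alpha_1p/s_{k_v}$, then $\alpha=\gamma^3\alpha_1$ gives $N/\rho_v^2\ge(\gamma-o(1))s_{k_v+1}$. By Step 3, block $v$ is then ready.

\emph{Step 5: conclusion.} If the algorithm leaves the loop because no permitted block is ready, Step 4 shows that
\[
p/s_{k_c}\le\gamma^{l_0}p/s_{k_v}\le C\sigma^2 .
\]
Otherwise $k_c+k_r=T$ at the end, so $k_c\ge(T-l_0)/2$. Since $p/s_0\le C(\|a\|^2+\sigma^2)$, we then have $p/s_{k_c}\le C\gamma^{-T/2}(\|a\|^2+\sigma^2)$. In both cases, (\ref{z}) gives $\|z^c-a\|^2\le2p/s_{k_c}$. This proves the error bound. The operations were counted in Section \ref{sec:alg}.
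\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, part ii}
\begin{proof}
By Lemma \ref{lem:scalar}(d), there are a distribution $\pi$ on some interval $[-R,R]$, precisions $s$, and numbers $D_c,D_r$ such that
\[
\alpha/s_v<D_v<M_v(\pi,s),\qquad v\in\{c,r\}.
\]
After rescaling as in Lemma \ref{lem:scalar}(a), we may assume that $D_c\ge t^2$. Let $a_j=A_j/\sqrt p$, where the $A_j$ are independent with law $\pi$. Then $\|a\|\le R$, and it suffices to bound the probability of success under this prior. Conditioning on its randomness, we may take the estimator to be deterministic. Constants below may depend on $\alpha,\pi,s,D_v,\sigma_v$, but not on $\kappa$.

\emph{Step 1: stopping.} Append the product $G^c\hat a$, so that there are at most $T=\lfloor\kappa p\rfloor+1$ products. Use the notation of Lemmas \ref{lem:law} and \ref{lem:cons} separately in each block. Stop when the products are exhausted, or as soon as one of the following happens:
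\begin{itemize}
\item[(a)] $\|e_v\|^2\le D_v$ in some block;
\item[(b)] the next product is a left product that would make $S_v>ps_v$.
\end{itemize}
Until (a) occurs we have $\rho_v^2>D_v$. For small $\kappa$, Lemma \ref{lem:cons} then gives $S_v+\|q_v\|^2<ps_v$ with probability tending to one. A left product adds at most $\|q_v\|^2$ to $S_v$, so stopping by (b) has probability $o(1)$. If $\|\hat a-a\|\le t$ and we have not stopped earlier, then (a) holds once $\hat a\in V_c$. It remains to bound the probability of (a).

\emph{Step 2: a short record.} Attach to the stopped run a record $\chi$. It lists the block and side of each product, the number $\|a\|^2$, and the following numbers for step $k$:
\[
g_k=\langle x_k,\theta\rangle,\quad g_k'=g_k/\rho^2,\quad g_k''=g_k^2/\rho^2\quad\text{(right product)};\qquad\beta_k/\sqrt p\quad\text{(left product)}.
\]
Here $\rho$ is the value before the step. Each number is rounded toward zero to a multiple of $p^{-1/2}$, and a tilde denotes the rounded value. In particular $|\tilde\beta_k-\beta_k|\le1$.

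In each block we have $\sum g_k^2\le R^2$, $\rho^2\ge\sigma_v^2$,
\begin{equation}\label{record}
\sum\tilde\beta_k^2\le ps_v,\qquad0\le\tilde g_k''\le R^2/(R^2+\sigma_v^2).
\end{equation}
The record therefore contains at most $3T+1$ numbers, forming a vector of norm at most $C$. Let $\mathcal X$ be the set of records that can occur. Counting lattice points in a ball by volume gives
\[
\log|\mathcal X|\le CT\log(ep/T).
\]

\emph{Step 3: a comparison law.} Let $P$ be the joint law of $a$, $\chi$, $y^c$, $y^r$ and the answers in the stopped run. Define a law $Q$ on the same objects as follows. Draw $\chi$ uniformly from $\mathcal X$ and, independently, draw $a$ from the prior. Draw $y^v$ from the centered normal law whose variance per entry is $\sigma_v^2$ plus the value of $\|a\|^2$ listed in $\chi$. Then run the estimator for the steps listed in $\chi$, aborting if it requests a different block or side. At step $k$, answer a right product by a draw from
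\[
N\left(\tilde g_k'P_U^\perp\Big(y-\sum_i\tilde g_i\,Gx_i\Big),\ (1-\tilde g_k'')P_U^\perp\right),
\]
where the sum runs over the earlier right products in that block. The vectors $Gx_i$ are reconstructed from the earlier answers, as under $P$. Answer a left product by $P_V^\perp(\tilde\beta_k\theta+\psi_k)$, with a new standard normal $\psi_k$.

Under $P$, whether step $k$ takes place, and what is recorded for it, are determined by $a$ and the information preceding its answer. Hence the relative entropy $\mathrm{KL}(P\|Q)$ is $\log|\mathcal X|$ plus the expected sum of the relative entropies of the successive normal laws. We bound these with Lemma \ref{lem:law}.
\begin{itemize}
\item The vectors $y^v$ contribute at most $CN/p$.
\item For a left product, $\Gamma$ has on $V^\perp$ one eigenvalue $\sigma_v^2/\rho^2$ and all others equal to $1$. The contribution is at most $\log(\rho/\sigma_v)+\frac12(\beta_k-\tilde\beta_k)^2\|e\|^2\le C$.
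\item For a right product, the two variances are bounded below and differ by at most $p^{-1/2}$. The two means differ in norm by at most
\[
p^{-1/2}\left(\|y\|+R\|G\|\right)+|g_k'|\,\|G\|\sqrt{T/p}.
\]
Since $\sum(g_k')^2\le C$ and $\E(\|y\|^2+\|G\|^2)\le Cp$, the right products contribute at most $CT$ in total.
\end{itemize}
Altogether,
\begin{equation}\label{kl}
\mathrm{KL}(P\|Q)\le CT\log(ep/T).
\end{equation}

\emph{Step 4: estimation is impossible under $Q$.} Let $\bar\theta^v=\sum\tilde g_kx_k$, summed over the right products in block $v$. Let $\mathcal E$ be the event that the run is not aborted and $\|\bar\theta^v-\theta^v\|^2\le D_v+T/p$ for some $v$. Under $P$, stopping by (a) implies $\mathcal E$.

Under $Q$, condition on $\chi$. Then $\bar\theta^v$ is a function of the vectors $\tilde\beta_k\theta^{v_k}+\psi_k$, where $v_k$ is the block of step $k$, and of randomness independent of $a$. The coefficients $\tilde\beta_k$ and the blocks $v_k$ are now fixed. By sufficiency and (\ref{record}), this information can be generated from independent observations $Z_1,\dots,Z_p$ of the form (\ref{scalar}), one for each $A_j$, with precisions $s$.

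Clip the coordinates of $\sqrt p\,\bar\theta^v$ to $[-R,R]$, which can only reduce the error. Given $(Z_j)$ and the extra randomness, the $p$ squared errors are independent and bounded by $4R^2$. Their means are at least $\Var(A_j^v\mid Z_j)$. These conditional variances are in turn independent and bounded, with mean $M_v$. For small $\kappa$ we have $D_v+T/p\le(D_v+M_v)/2$, and two applications of Hoeffding's inequality give $Q(\mathcal E)\le4e^{-c_0p}$.

By the data processing inequality and (\ref{kl}),
\[
P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}\le C\kappa\log(e/\kappa)+o(1).
\]
Taking $\kappa$ small completes the proof.
\end{proof}

\section{Appendix II: Lemmas}

The first two lemmas concern one block $y=G\theta+\sigma w$ of (\ref{blocks}), with $\theta$ fixed and $\sigma>0$. The procedure may also use the other block and any independent randomness. Without loss of generality, each vector that it submits is a unit vector orthogonal to those submitted earlier on the same side of this block. Let $V\subset\R^p$ and $U\subset\R^N$ be the current spans of these vectors, and put
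\[
e=P_V^\perp\theta,\qquad\rho^2=\|e\|^2+\sigma^2,\qquad q=\rho^{-2}P_U^\perp(y-GP_V\theta),\qquad\Gamma=P_V^\perp-\rho^{-2}ee^\top .
\]
The \emph{answer} to a right product is $P_U^\perp Gx$, and the answer to a left product is $P_V^\perp G^\top u$. The rest of each product is determined by earlier answers.

\begin{lemma}\label{lem:law}
Given the past, the answer to a right product has law $N\left(gq,(1-g^2/\rho^2)P_U^\perp\right)$, where $g=\langle x,\theta\rangle$. The answer to a left product has law $N(\beta e,\Gamma)$, where $\beta=\langle u,q\rangle$.
\end{lemma}
\begin{proof}
Each observation is a linear function of the Gaussian pair $(G,w)$, chosen on the basis of the earlier ones. By induction, the conditional law of $(G,w)$ is the same as if these functions had been fixed in advance \cite{Bolt14,BM11}.

For fixed $U$ and $V$, the past is equivalent to $GP_V$, $P_UG$, $P_Uy$ and $\rho^2q$. Put $B=P_U^\perp GP_V^\perp$. The first three quantities are independent of $(B,P_U^\perp w)$, while $\rho^2q=Be+\sigma P_U^\perp w$. Take coordinates in an orthonormal basis of $U^\perp$ and regress each row of $B$ on the corresponding entry of $\rho^2q$. This shows that $B$ has conditional mean $qe^\top$ and independent rows with covariance $\Gamma$. The two answers are $Bx$ and $B^\top u$.
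\end{proof}

\begin{lemma}\label{lem:cons}
Let $S$ be the sum of $\beta^2$ over the left products made so far. Fix $0<\kappa\le1/100$, and suppose that at most $\kappa N-1$ products are made. With probability tending to one as $N\to\infty$, uniformly in $\theta$, $\sigma$ and the procedure, we have at all times
\[
\left|\frac{\rho^2}N\left(S+\|q\|^2\right)-1\right|\le5\sqrt\kappa .
\]
\end{lemma}
\begin{proof}
Put $\Omega=S+\|q\|^2$. A left product replaces $q$ by $q-\beta u$, so it changes neither $\Omega$ nor $\rho$.

A right product replaces $\rho^2$ by $\rho'^2=\rho^2-g^2$. By Lemma \ref{lem:law}, its answer is $gq+(\rho'/\rho)\zeta$, where $\zeta$ is standard normal in $U^\perp$ given the past. It therefore replaces $q$ by
\[
\frac{\rho^2q-g\left(gq+(\rho'/\rho)\zeta\right)}{\rho'^2}=q-\frac g{\rho\rho'}\zeta .
\]
Note that $\Delta:=g^2/(\rho\rho')^2=\rho'^{-2}-\rho^{-2}$. Thus $\Omega$ increases by $\Delta\|\zeta\|^2+2\sqrt\Delta\,\|q\|\nu$, where $\nu$ is standard normal given the past. The initial observation of $y$ has the same form, starting from $q=0$ and $\rho^{-2}=0$. So the increments $\Delta$ sum to the current value of $\rho^{-2}$.

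With probability tending to one, $\sum\nu^2\le2\kappa N$ and every $\|\zeta\|^2$ is within $2\kappa N$ of $N$. Let $\Omega^*$ be the running maximum of $\Omega$. By the Cauchy--Schwarz inequality,
\[
\left|\Omega-N/\rho^2\right|\le2\kappa N/\rho^2+2\sqrt{2\kappa N\Omega^*}/\rho
\]
at all times. Since $\rho^{-2}$ is nondecreasing, $x=\rho^2\Omega^*/N$ satisfies $x\le1+2\kappa+2\sqrt{2\kappa x}$, and so $x\le2$. Substituting this back bounds the relative error by $2\kappa+4\sqrt\kappa\le5\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{lem:scalar}
The following hold in the experiment (\ref{scalar}).
\begin{itemize}
\item[(a)] $M_v$ is concave in $\pi$ and nonincreasing in each precision. For $t>0$, replacing $(A,s)$ by $(tA,s/t^2)$ leaves $s_vM_v$ unchanged.
\item[(b)] $M_c\le1/s_c$ and $M_r\le1/(s_c+s_r)$.
\item[(c)] Suppose that $|A|$ is independent of $\sgn A$ and has a smooth density, compactly supported in $(0,\infty)$, with Fisher information $J$. Then $M_v\ge1/(s_c+s_r+J)$ for both $v$.
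\item[(d)] The supremum defining $\alpha_*$ may be restricted to $\pi$ with bounded support.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is immediate from the definition. For (b), use the estimates $Z^c$ and $(s_c|Z^c|+s_rZ^r)/(s_c+s_r)$, and note that $\big||Z^c|-|A|\big|\le|Z^c-A|$. For (c), reveal $\sgn A$. What remains is a normal location problem with precision $s_c+s_r$, and the bound is the van Trees inequality \cite{GL95}.

For (d), let $p_x$ be the density of $Z$ given $A=x$, and write $x^c=x$, $x^r=|x|$. Then
\[
M_v(\pi,s)=\int\frac{\iint(x^v-x'^v)^2p_x(z)p_{x'}(z)\,\pi(dx)\pi(dx')}{2\int p_x(z)\,\pi(dx)}\,dz .
\]
Condition $\pi$ on $[-R,R]$, let $R\to\infty$, and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:dict}
Let $\alpha_1>\alpha_*$ and $\gamma>1$. There are an integer $l_0\ge1$ and a finite family $\mathcal F$ of continuous piecewise linear functions on $\R^2$, each with finitely many pieces, with the following property. For every $l\in\{0,\dots,l_0\}$ and every $\pi$, there are $v\in\mathcal V(l)$ and $f\in\mathcal F$ such that, with $s=(1,\gamma^l)$,
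\[
s_v\,\E\left(f(Z)-A^v\right)^2<\alpha_1 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} We choose $l_0$ so that, for every $l\in\{0,\dots,l_0\}$,
\begin{equation}\label{adm}
\sup_\pi\min_{v\in\mathcal V(l)}s_vM_v(\pi,s)<\alpha_1 .
\end{equation}
For $0<l<l_0$ this follows from the definition of $\alpha_*$. For $l=0$ it follows from Lemma \ref{lem:scalar}(b) and Theorem \ref{thm:const}. It remains to treat $l=l_0$.

Let $B(t)=\E\left(t\tanh(t(t+\xi^c))-t\right)^2$. This is the least mean squared error for estimating a uniformly random element of $\{-t,t\}$ from $Z^c$ alone when $s_c=1$. In particular $B\le1$. Take a symmetric $\pi$ as in Lemma \ref{lem:scalar}(c), with $|A|$ concentrated near $t$, and let $s_c=1$ and $s_r\to\infty$. Revealing $|A|$ shows that $M_c\ge\E B(|A|)$, while $s_rM_r\to1$. Hence $\E B(|A|)\le\alpha_*$. Shrinking the support gives $B(t)\le\alpha_*$ for all $t$.

Now estimate $A$ by $Z^r\tanh(Z^cZ^r)$ when $s=(1,\tau^{-2})$, $\tau\le1$ and $|A|=t$. If $|\xi^c|,|\xi^r|\le t/2$, the error is at most $|\xi^r|+3te^{-t^2/2}$ in absolute value. Otherwise it is at most $5\max(|\xi^c|,|\xi^r|)$. By dominated convergence, the risk extends continuously to $(t,\tau)\in[0,\infty]\times[0,1]$. At $\tau=0$ it equals $B(t)$, with $B(\infty)=0$. By uniform continuity,
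\[
\limsup_{s_r\to\infty}\ \sup_\pi M_c(\pi,(1,s_r))\le\alpha_* .
\]
So (\ref{adm}) holds for $l=l_0$ if $l_0$ is large.

\emph{Step 2.} Fix $l$ and put $\omega_v=s_v/(s_c+s_r)$. Define
\[
\ell_c(z)=\omega_cz^c+\omega_r\,\mathrm{median}\left(-|z^r|,\,2z^c,\,|z^r|\right),\qquad
\ell_r(z)=\omega_c|z^c|+\omega_rz^r .
\]
Both functions are Lipschitz, and $\ell_v(A,|A|)=A^v$. Let $\mathcal G_v$ consist of the functions $\ell_v+h$, where $h$ is continuous, compactly supported and piecewise linear with finitely many pieces.

For $f\in\mathcal G_v$, the error $f(Z)-A^v$ is bounded by a multiple of $1+|\xi^c|+|\xi^r|$. By dominated convergence, the risk of $f$ at $A=x$ is continuous in $x$ and tends to $1/(s_c+s_r)$ as $x\to\pm\infty$. Its average is therefore a continuous function on the compact space of probability measures on $[-\infty,\infty]$.

Let $\bar\pi$ be such a measure. Write it as $(1-w)\pi_0$ plus mass $w$ at $\pm\infty$, where $\pi_0$ is a distribution on $\R$. The functions $h$ are dense in $L_2$ of the law of $Z$ under $\pi_0$. So the infimum over $\mathcal G_v$ of the average risk under $\bar\pi$ is
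\[
m_v=(1-w)M_v(\pi_0,s)+w/(s_c+s_r).
\]
Take distributions $\pi_J$ as in Lemma \ref{lem:scalar}(c) with $J\to0$. By concavity,
\[
\liminf_{J\to0}M_v\left((1-w)\pi_0+w\pi_J,\ s\right)\ge m_v .
\]
Hence (\ref{adm}) gives $s_vm_v<\alpha_1$ for some $v\in\mathcal V(l)$. Some $f\in\mathcal G_v$ then satisfies the required strict inequality at $\bar\pi$, and therefore on a neighborhood of $\bar\pi$. Finitely many of these neighborhoods cover the space. Let $\mathcal F$ consist of the corresponding functions, for $l=0,\dots,l_0$.
\end{proof}

\end{document}
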